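# Optimal Nonparametric Estimation of the Pooled Valuation Density for Heterogeneous First-Price Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the density of valuations pooled over first-price auctions that differ in $d$ observed covariates, without the multiplicative structure used to homogenize bids. A fixed number of symmetric bidders have independent private values. The covariate density, the conditional distribution function and its support endpoints have three bounded continuous derivatives, the densities are bounded below, and the evaluation point is interior to every conditional support. With $L$ auctions and $d\le13$, the minimax rate is $L^{-2/7}$, as for identical auctions, and we obtain asymptotically normal inference. For $d\ge15$ it is exactly $(\log L/L)^{6/(d+7)}(\log L)^{-2}$. For $d=14$ it lies between $L^{-2/7}$ and $L^{-2/7}\log L$. The lower bounds cover all estimators, including those that impose monotonicity of the bidding strategy.

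## 1 Introduction

The objects sold in a sample of auctions are rarely identical. Conditioning on their characteristics slows nonparametric estimators down, so applied work usually restricts the way in which characteristics affect valuations. See Athey and Haile (2007) for a review.

This paper considers the symmetric first-price model of Guerre, Perrigne and Vuong (2000, GPV hereafter). For a twice differentiable valuation density and $d$ covariates, GPV show that the optimal uniform rate for the conditional density is $(\log L/L)^{2/(d+7)}$. Ma, Marmer, Shneyerov and Xu (2019, MMSX hereafter) lower the variance of the GPV estimator by rearranging the estimated inverse bidding strategy. To handle covariates, they follow Haile, Hong and Shum (2003) and assume that a valuation is a log-linear index times an independent shock. They rescale the bids, pool the pseudo valuations of all auctions, and retain the one-dimensional rate, which is $L^{-2/7}$ at the best bandwidth.

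We ask how far this result can be extended. The density of pooled valuations is well defined whether or not the multiplicative structure holds. Under the smoothness and positivity conditions of Assumption 1 below, its minimax rate at an interior point is as follows.

| Number of covariates | Minimax rate |
|---|---|
| $d\le 13$ | $L^{-2/7}$ |
| $d=14$ | between $L^{-2/7}$ and $L^{-2/7}\log L$ |
| $d\ge 15$ | $(\log L/L)^{6/(d+7)}(\log L)^{-2}$ |

Thus the multiplicative structure can be dropped at no cost in rate with up to thirteen covariates, and it cannot with fifteen or more. In the latter case the exponent is still three times the one guaranteed by integrating GPV's conditional estimator.

The limit comes from the bidding function, which MMSX estimate as a by-product. With covariates, rearrangement recovers it with error $\varepsilon\asymp(\log L/L)^{3/(d+7)}$. Pooling requires aligning the conditional bid distributions on a common valuation scale, and we show that this is impossible at resolutions finer than $\varepsilon/\log L$. Our example has a known ripple of this wavelength in the bid density. Small shifts that depend on the covariates place either its crests or its troughs at the point of interest, and the data cannot tell which. The resulting error is $(\varepsilon/\log L)^2$. Up to logarithms, $\varepsilon$ equals the usual bandwidth $L^{-1/7}$ when $d=14$.

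For $d\le13$ we also give confidence intervals. When the covariates are irrelevant, a suitable kernel reproduces the reduced variance of MMSX exactly.

Distribution theory for valuation density estimators is developed by Marmer and Shneyerov (2012) and Ma, Marmer and Shneyerov (2019). Luo and Wan (2018) and Pinkse and Schurter (2019) impose monotonicity through convex minorants. Gimenes and Guerre (2022) reduce the dimension through quantile regression specifications. We know of no earlier minimax analysis of the pooled density. Related problems with generated variables are studied by Mammen, Rothe and Schienle (2012), Chernozhukov, Fernández-Val and Luo (2018) and Wu et al. (2026).

Our methods build on the literature on functional estimation. Expanding around a pilot and estimating the polynomial terms goes back to Bickel and Ritov (1988) and Birgé and Massart (1995). Multiresolution truncations of such terms appear in Kerkyacharian and Picard (1996) and Robins et al. (2008). Moment matching and polynomial approximation for nonsmooth functionals come from Lepski, Nemirovski and Spokoiny (1999); see also Cai and Low (2011) and Han, Jiao and Mukherjee (2020). In those three papers the nonsmooth function is known. Here it is a derivative of the unknown bid density, evaluated on an unknown surface.

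Section 2 presents the model and the estimator. Section 3 states the lower and upper bounds, and Section 4 treats inference. All proofs are in the appendix.

**Notation.** Primes on functions denote derivatives in the first argument, and $\|\cdot\|_2$ is the Lebesgue $L^2$ norm. We write $a\lesssim b$ for $a\le Cb$. Constants $c,C$ depend only on $N,d,A,v$ and the kernels introduced below.

## 2 The Auction Model and Estimation

We observe $\{(B_{il},X_l):i=1,\dots,N,\ l=1,\dots,L\}$ from i.i.d. auctions, with $N\ge2$ and $d\ge1$ fixed. The covariates have density $p$ on $\mathcal X=[0,1]^d$. Given $X_l=x$, the $N$ valuations are i.i.d. with CDF $F(\cdot|x)$, density $f(\cdot|x)$ and support $[\underline v(x),\overline v(x)]\subset\mathbb R_+$. The parameter is the pooled density
$$\bar f(v):=\int_{\mathcal X} f(v|x)p(x)\,dx$$
at a fixed point $v$. Choose the monetary unit so that $v\in(0,1)$, and fix $A>1/\min\{v,1-v\}$.

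**Assumption 1 (Data Generating Process).**

(a) The functions $p,\underline v,\overline v$ on $\mathcal X$, and $F(u|x)$ on $\{(u,x):\underline v(x)\le u\le\overline v(x)\}$, are three times continuously differentiable. They and their partial derivatives up to order three are bounded by $A$.

(b) $p\ge1/A$, and $f(\cdot|x)\ge1/A$ on its support.

(c) $1/A\le F(v|x)\le1-1/A$ for all $x$.

Let $\mathcal P$ be the class of such models. As in MMSX, the valuation density has two derivatives. Bids are generated by the equilibrium strategy
$$s(u,x):=u-F(u|x)^{1-N}\int_{\underline v(x)}^uF(t|x)^{N-1}dt.\tag{2.1}$$

Let $g(b,x)$ be the joint density of a bid and the covariates, and let $G(b,x):=\int_{-\infty}^bg(t,x)dt$. On the support of the bids, the inverse of $s(\cdot,x)$ is $\xi=b+G/((N-1)g)$. Define, for all real $b$,
$$D(b,x):=(b-v)g(b,x)+\frac{G(b,x)}{N-1}.$$
On the support, $D=(\xi-v)g$. Hence $b_*(x):=s(v,x)$ satisfies
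$$D(b_*(x),x)=0,\qquad p(x)f(v|x)=\frac{g(b_*(x),x)^2}{D'(b_*(x),x)}.\tag{2.2}$$

Both $g$ and $D$ are linear in the distribution of the data. For a block of auctions $\mathcal B$ and a bounded function $\psi$ supported in $[-1,A+1]\times\mathcal X$, let $\widehat g[\psi]$ and $\widehat D[\psi]$ be the respective averages, over the bids in $\mathcal B$, of
$$\psi(B_{il},X_l)\qquad\text{and}\qquad(B_{il}-v)\psi(B_{il},X_l)+\frac1{N-1}\int_{B_{il}}^\infty\psi(b,X_l)\,db.$$
For $H\in\{g,D\}$, $\widehat H[\psi]$ is unbiased for $\iint\psi H$.

Take smooth kernels $K$ supported in $[-1,1]$ and $Q$ supported in $[0,1]^d$, each with integral one and vanishing moments of degrees one and two. Let $\Sigma_x$ be the diagonal matrix with $r$-th entry $1$ if $x_r\le1/2$ and $-1$ otherwise. For $k=0,1,2$, put
$$K_{\lambda,k}(t):=(-1)^k\lambda^{-1-k}K^{(k)}(t/\lambda),\qquad Q_\lambda(x,x'):=\lambda^{-d}Q(\Sigma_x(x'-x)/\lambda),$$
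$$\widehat H^{(k)}_\lambda(b,x):=\widehat H\big[K_{\lambda,k}(\cdot-b)\,Q_\lambda(x,\cdot)\big].$$
Let $\widehat D^+_\lambda$ be the version of $\widehat D^{(0)}_\lambda$ that uses smooth probability densities, with the same supports, in place of $K$ and $Q$.

**The pilot.** Let $n:=\lfloor L/\log L\rfloor$ if $d\le13$ and $n:=\lfloor L/2\rfloor$ otherwise. Set
$$h:=(\log n/n)^{1/(d+7)}.$$
From the first $n$ auctions, estimate the bidding function in two stages:
$$\beta_0(x):=\int_0^A\mathbb 1\big(\widehat D_h^+(b,x)\le h\big)db,$$
$$\beta(x):=\beta_0(x)-\sqrt h+\int_{\beta_0(x)-\sqrt h}^{\beta_0(x)+\sqrt h}\mathbb 1\big(\widehat D^{(0)}_h(b,x)\le0\big)db.$$
This is a localized form of the non-smooth rearrangement discussed by MMSX; see also Dette, Neumeyer and Pilz (2006) and Chernozhukov, Fernández-Val and Galichon (2009).

Call $k$ the *order* of the index $\iota=(H,k)$. Using the same auctions, let $\widehat y_\iota(x):=\widehat H_h^{(k)}(\beta(x),x)$, except that $\widehat y_{D,0}:=0$ and $\widehat y_{D,1}$ is truncated below at $h$. The pilot errors are
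$$a_\iota(x):=H^{(k)}(\beta(x),x)-\widehat y_\iota(x).$$

**The corrections.** Lemma 3 expands (2.2) as
$$p(x)f(v|x)=\gamma_0+\sum\gamma_\iota a_\iota+\sum\gamma_{\iota\iota'}a_\iota a_{\iota'}+\sum\gamma_{\iota\iota'\iota''}a_\iota a_{\iota'}a_{\iota''}+\gamma_*R(\tau(x),x)+O(h^7).\tag{2.3}$$
The coefficients are functions of $x$ computed from the pilot. In a monomial of degree $q$, the orders of the factors sum to at most $q$. In the last term, $\gamma_*:=-(\widehat y_{g,0}/\widehat y_{D,1})^2$, $\tau:=-a_{D,0}/\widehat y_{D,1}$, and
$$R(t,x):=D'(\beta(x)+t,x)-D'(\beta(x),x)-tD''(\beta(x),x).$$

We estimate the integral of (2.3) term by term. For a weight $\gamma$, define
$$\widehat I_{\iota,w}[\gamma]:=\widehat H\big[(b,x)\mapsto\gamma(x)K_{w,k}(b-\beta(x))\big]-\int\gamma\,\widehat y_\iota.\tag{2.4}$$
This involves no smoothing over $x$. Each linear term is estimated by $\widehat I_{\iota,w_0}[\gamma_\iota]$ from all $L-n$ auctions outside the pilot. For these terms only, we replace $K$ by any compactly supported, continuously differentiable, symmetric kernel $K_0$ with integral one.

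The quadratic terms are estimated as in Lemma 5. If $d\ge15$, the cubic terms and the term in $R$ are estimated as in Lemmas 6 and 7; otherwise they are omitted. The estimator $\widehat f(v)$ is the sum of $\int\gamma_0$ and these estimates, truncated to $[0,2A]$.

## 3 Asymptotic Properties

Define
$$r_L:=\begin{cases}L^{-2/7},&d\le14,\\ (\log L/L)^{6/(d+7)}(\log L)^{-2},&d\ge15.\end{cases}$$

**Theorem 1.** For every $\kappa<1/2$ there is $c_\kappa>0$ such that
$$\liminf_{L\to\infty}\ \inf_T\ \sup_{P\in\mathcal P}\ P\big[|T-\bar f(v)|\ge c_\kappa r_L\big]\ge\kappa,$$
where the infimum is over all estimators. The bound remains true if $\mathcal P$ is reduced to the models with uniform covariates, conditional supports $[0,1]$, and
$$\sup_{u,x}\Big|s'(u,x)-\frac{N-1}N\Big|\le(\log L/L)^{2/(d+7)}.$$

**Theorem 2.** Let $w_0=L^{-1/7}$. For all large $L$,
$$\sup_{P\in\mathcal P}\Big(\mathrm E\big[(\widehat f(v)-\bar f(v))^2\big]\Big)^{1/2}\lesssim\begin{cases}r_L,&d\ne14,\\ r_L\log L,&d=14.\end{cases}$$

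**Remark 3.1.** Theorem 1 applies to an econometrician who knows the slope of every bidding function up to a vanishing error. No way of imposing monotonicity can therefore improve on $r_L$.

**Remark 3.2.** Let $\Upsilon$ be a known positive function. Multiplying valuations by $\Upsilon(x_0)/\Upsilon(X_l)$ multiplies bids by the same factor, so our results apply to homogenized bids whenever the rescaled model satisfies Assumption 1. If valuations equal $\Upsilon(X_l)$ times an independent shock, the rescaled pooled density is $f(\cdot|x_0)$, the parameter in Section 5 of MMSX.

## 4 Inference

Define
$$\mathrm V:=\frac1N\,\mathrm E\big[(v-s(v,X))^2s'(v,X)^3f(v|X)\big]\int K_0'(t)^2dt,$$
$$\widehat{\mathrm V}:=\frac1N\int(v-\beta)^2\gamma_*^2\,\widehat y_{g,0}\,dx\int K_0'(t)^2dt.$$

**Theorem 3.** Suppose that $d\le13$, $Lw_0^3\to\infty$ and $Lw_0^7\to0$. Then, uniformly over $\mathcal P$, $\widehat{\mathrm V}/\mathrm V\to_p1$ and
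$$\big(Lw_0^3/\widehat{\mathrm V}\big)^{1/2}\big(\widehat f(v)-\bar f(v)\big)\to_d\mathrm N(0,1).$$

Hence $\widehat f(v)\pm z_{1-\alpha/2}(\widehat{\mathrm V}/(Lw_0^3))^{1/2}$ has asymptotic coverage $1-\alpha$, uniformly over $\mathcal P$.

**Remark 4.1.** Suppose that valuations are independent of the covariates. Let $K_f,K_r,K_g$ and $h_f=h_r$, $h_g$ be the kernels and bandwidths of MMSX, and put $\varrho:=s'(v)h_f/h_g$. Take $w_0=h_g$ and the model-dependent kernel
$$K_0(t)=\int(K_f*K_r)(z)K_g(t-\varrho z)\,dz.$$
Integration by parts shows that the inner double integral in their variance $\mathrm V_{RGPV}(v)$ equals $\varrho K_0'$. Substituting $v-s=F/((N-1)g)$ and $s'=f/g$, where $g$ is now the marginal bid density at $s(v)$, gives
$$\frac{\mathrm V}{Lw_0^3}=\frac{\mathrm V_{RGPV}(v)}{Lh_f^2h_g}.$$
In this case, allowing for up to thirteen covariates adds nothing to the first-order variance.

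**Remark 4.2.** For any $d$, an interval with uniform asymptotic coverage $1-\alpha>1/2$ has worst-case expected length at least a positive multiple of $r_L$. To see this, apply Theorem 1 to its midpoint with $\kappa>\alpha$. The same bound applies to the width at $v$ of a uniform confidence band.

## 5 Conclusion

Under Assumption 1, the pooled valuation density can be estimated at the one-dimensional rate with up to thirteen covariates. From fifteen covariates on, the accuracy of the estimated bidding function determines a slower rate, which we find exactly. We have not determined the logarithmic factor at $d=14$. The results are asymptotic with $d$ fixed, and we make no claim about finite-sample performance.

# Appendix

Throughout, $L$ is large and all bounds are uniform over $\mathcal P$. "RMSE" means root mean squared error. We use the Efron–Stein inequality in the following form: the variance of a function of independent blocks is at most the sum, over blocks, of its expected conditional variance given all the other blocks.

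## A Proofs of the Main Results

**Proof of Theorem 1.** We use the models of Lemma 8, indexed by a perturbation $\Gamma$. Let $\eta>0$ be a small constant.

*The case $d\le14$.* Put $w=L^{-1/7}$. Take a smooth $\varphi$ supported in $[-1,1]$ with $\varphi(0)=\varphi'(0)=0$ and $\varphi''(0)=1$. Compare $\Gamma=0$ with $\Gamma(t)=\eta w^4\varphi((t-v)/w)$. For small $\eta$, both satisfy the conditions of Lemma 8 and the slope restriction.

In both models $t_*=v$, so the values of $\bar f(v)$ are $1$ and $(1-v\eta w^2/N)^{-1}$. The $\chi^2$ divergence between the samples is
$$\Big(1+\int\Gamma'^2\Big)^{NL}-1\le e^{C\eta^2}-1.$$
For small $\eta$, the total variation distance is at most $1-2\kappa$. Le Cam's two-point argument gives the claim.

*The case $d\ge15$. Step 1: the models.* In this proof only, let $1/h:=\lceil(L/\log L)^{1/(d+7)}\rceil$. Put
$$\varepsilon:=\eta h^3,\qquad m:=4\lceil\log L\rceil,\qquad w:=\frac{2v\varepsilon}{\pi Nm}.$$
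Fix three smooth functions:

- $\varphi$, supported in $[-1,1]$, with $\varphi(z)=z$ for $|z|\le1/2$;
- $\omega$, compactly supported in $(0,1)$, equal to one near $v$;
- $\chi$, compactly supported in $(0,1)^d$, with values in $[0,1]$, equal to one on $[1/4,3/4]^d$.

Partition $\mathcal X$ into cubes $x_\ell+[0,h]^d$. For $\theta_\ell\in[-1,1]$, define
$$\vartheta(x):=\varepsilon\sum_\ell\theta_\ell\,\chi\Big(\frac{x-x_\ell}h\Big),\qquad\Gamma_0(t):=-\eta w^4\omega(t)\cos\Big(\frac{t-v}w\Big),$$
$$\Gamma(t,x):=\Gamma_0(t)+\vartheta(x)\,h\,\varphi\Big(\frac{t-v}h\Big).$$
The partial derivatives of $\Gamma$ and $\Gamma'$ up to order three are $O(\eta)$, and $|\Gamma''|\lesssim\eta h^2$. For small $\eta$, Lemma 8 applies and the slope restriction holds.

Since $|\Gamma|+|\Gamma'|\lesssim\varepsilon$, we have $|t_*-v|\lesssim\varepsilon$. For $|t-v|\le h/2$,
$$\Gamma=\vartheta\cdot(t-v)+O(w^4),\qquad\Gamma'=\vartheta+O(w^3),\qquad\Gamma''=\eta w^2\cos\frac{t-v}w.$$
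Thus $t_*-v=v\vartheta/N+O(\varepsilon^2)$. As $w\le\varepsilon$, formula (B.5) gives
$$\bar f(v)=1+\int\vartheta\,dx+\frac{v\eta w^2}N\int\cos\Big(\frac{v\vartheta(x)}{Nw}\Big)dx+O(\varepsilon^3).\tag{A.1}$$

*Step 2: separation.* Let $S$ be binomial with parameters $(m,1/2)$. Let $\mu_0$ and $\mu_1$ be the laws of $2S/m-1$ given that $S$ is even and odd, respectively. Under prior $j\in\{0,1\}$, the $\theta_\ell$ are i.i.d. with law $\mu_j$. The signed measure $\mu:=\mu_0-\mu_1$ satisfies
$$\int\phi\,d\mu=2^{1-m}\sum_{k=0}^m(-1)^k\binom mk\phi(2k/m-1).$$
This is an $m$-th difference, so $\mu$ annihilates polynomials of degree less than $m$. Since four divides $m$, the binomial theorem also gives
$$\int\cos(\pi m\theta y/2)\,d\mu(\theta)=2\sin^m(\pi y/2)\ge0.$$

On cube $\ell$, the argument of the cosine in (A.1) is $\pi m\theta_\ell y/2$ with $y=\chi((x-x_\ell)/h)$. The prior means of the cosine integral therefore differ by at least $2^{1-d}$. Under either prior, its variance is at most $h^d$.

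The term $\int\vartheta$ has mean zero and standard deviation at most $\varepsilon h^{d/2}$, which is $o(w^2)$ because $d>6$. Also $\varepsilon^3=o(w^2)$. Hence $\bar f(v)=M_j+o_p(w^2)$ under prior $j$, for nonrandom $M_j$ with
$$M_0-M_1\ge2^{1-d}v\eta w^2/N\asymp r_L.$$

*Step 3: indistinguishability.* The covariates have the same law under both priors. By Chernoff's bound, with probability tending to one every cube contains at most $2Lh^d$ auctions. Condition on such covariates. The cubes are then independent under either prior.

Within one cube, number the rescaled bids by $i$. Given $\theta$, they are independent with densities $(1+\Gamma_0')(1+\theta\zeta_i)$. Under the density $1+\Gamma_0'$, the function $\zeta_i$ has mean zero and second moment $\delta_i\lesssim\varepsilon^2h$. Thus
$$\sum_i\delta_i\lesssim\eta^2Lh^{d+7}\le\eta^2\log L,$$
and $\sum_i\delta_i\le m/e^2$ for small $\eta$. By Cauchy–Schwarz, the squared $L^1$ distance between the two mixtures in this cube is at most
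$$\iint\prod_i(1+\theta\theta'\delta_i)\,d\mu(\theta)\,d\mu(\theta')\le4\sum_{q\ge m}\frac{(\sum_i\delta_i)^q}{q!}\le8e^{-m}\le8L^{-4}.$$
There are at most $L$ cubes, so the total variation distance between the full mixtures tends to zero.

Given an estimator $T$, choose the prior whose $M_j$ is closer to $T$. The two error probabilities of this test sum to at least $1-o(1)$. By Step 2, under one of the priors $|T-\bar f(v)|\ge(M_0-M_1)/4$ with probability at least $1/2-o(1)$. ∎

**Proof of Theorem 2.** The complement of the event $\mathcal E$ in Lemma 2 contributes $O(1/n)$ to the mean squared error, which is negligible. Condition on a pilot in $\mathcal E$. Truncation does not increase the error.

By Lemma 4, the linear terms have RMSE of order $w_0^2+(Lw_0^3)^{-1/2}\lesssim L^{-2/7}$. By Lemma 5, the quadratic terms have RMSE of order $\rho\log n$, with $\rho$ defined there.

If $d\le14$, the omitted terms of (2.3) are $O(h^6)$, and $\rho=n^{-2/7}h^{(14-d)/7}$. For $d\le13$ this gives
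$$\rho\log n+h^6=o(L^{-2/7}),\tag{A.2}$$
because $6/(d+7)\ge3/10>2/7$. For $d=14$, the same sum is $O(L^{-2/7}\log L)$.

If $d\ge15$, Lemmas 3, 6 and 7 bound the remaining error by a multiple of $h^6/\log^2n\asymp r_L$. Both $2/7$ and $8/(d+14)$ exceed $6/(d+7)$, so the linear and quadratic errors are $o(r_L)$. ∎

**Proof of Theorem 3.** Condition on a pilot in $\mathcal E$. At $b_*$ we have $g/D'=s'$ and $g=pf/s'$. Lemmas 1 and 2 then give $c\le\mathrm V\le C$ and $\widehat{\mathrm V}=\mathrm V+O(h^2)$.

By (A.2) and Lemma 4, the nonlinear terms, the biases and the linear terms of order zero contribute errors that are $o_p((Lw_0^3)^{-1/2})$. By Lemma 3, $\gamma_{g,1}=0$ and $\gamma_{D,1}=\gamma_*$. What remains is the centered average of
$$Y_{il}:=\gamma_*(X_l)\Big\{\frac{v-B_{il}}{w_0^2}K_0'\Big(\frac{B_{il}-\beta(X_l)}{w_0}\Big)+\frac1{(N-1)w_0}K_0\Big(\frac{B_{il}-\beta(X_l)}{w_0}\Big)\Big\}.$$

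A change of variables gives $w_0^3\,\mathrm E[Y_{il}^2]=N\mathrm V+o(1)$. The conditional mean $\mathrm E[Y_{il}|X_l]$ is $\gamma_*/p$ times a local average of $D'$, so it is bounded. Bids are conditionally independent, so the auction average $N^{-1}\sum_iY_{il}$ has variance $w_0^{-3}(\mathrm V+o(1))$. It is also bounded by $Cw_0^{-2}$.

The Berry–Esseen bound for the $L-n\sim L$ auctions is therefore $O((Lw_0)^{-1/2})=o(1)$. Finally, $\bar f(v)\in[1/A,A]$, so truncation is inactive with probability tending to one. ∎

## B Lemmas

**Lemma 1.** Under Assumption 1:

(a) $c\le s'\le C$, and $c\le g\le C$ on the support of the bids.

(b) $b_*$ is Lipschitz. For some $\delta>0$, $g$ and $D$ have bounded continuous partial derivatives up to order three on the strip $|b-b_*(x)|\le\delta$.

(c) $D\le0$ for $b\le b_*(x)$, and $D\ge c(b-b_*(x))$ for $b_*(x)\le b\le A+1$. On the strip, $|D|\ge c|b-b_*(x)|$.

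(d) For $H\in\{g,D\}$,
$$\operatorname{Var}\widehat H[\psi]\lesssim\|\psi\|_2^2/|\mathcal B|.\tag{B.1}$$

**Proof.** Let $U(u,x):=\int_{\underline v(x)}^uF(t|x)^{N-1}dt$. Then $s'=(N-1)fU/F^N$. Since $F\asymp u-\underline v(x)$, we have $U\asymp F^N$. Together with $g=pf/s'$, this proves (a).

For $|u-v|\le1/(2A^2)$, $F(u|x)$ lies in $[1/(2A),1-1/(2A)]$. The substitution $t=\underline v(x)+z(u-\underline v(x))$ shows that $U$, and hence $s$, has three bounded continuous derivatives there. By (a) and the inverse function theorem, so does $\xi$ on a strip. The same then holds for $G=pF(\xi|x)$ and $g=G/((N-1)(\xi-b))$, because $\xi-b=U/F^{N-1}\ge c$ there. This proves (b).

The function $D$ equals zero below the support, $(\xi-v)g$ on it, and $p/(N-1)$ above it. So (c) follows from (a).

For (d), each summand has second moment $O(\|\psi\|_2^2)$, by the bounds on $g$ and $p$ and Cauchy–Schwarz. The same holds for an auction average, and auctions are independent. ∎

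**Lemma 2.** There is an event $\mathcal E$, determined by the pilot sample and of probability at least $1-1/n$, on which
$$\sup_x|\beta(x)-b_*(x)|\lesssim h^3,\qquad\sup_x|a_{H,k}(x)|\lesssim h^{3-k},\qquad\inf_x\widehat y_{D,1}(x)\ge c.$$

**Proof.** The auction averages in $\widehat H_h^{(k)}(b,x)$ are bounded by $Ch^{-k-d-1}$ and have variance $O(h^{-2k-d-1})$. Recall that $nh^{d+7}=\log n$. By Bernstein's inequality, a deviation of $C_0h^{3-k}$ from the mean has probability at most $2n^{-cC_0^2}$, for fixed $C_0$ and large $n$.

On each of the $2^d$ subcubes where $\Sigma_x$ is constant, the estimators and their means are Lipschitz in $(b,x)$, with constant at most a power of $n$. A union bound over a grid of polynomial size makes the deviation bound uniform over $[-1/2,A+1/2]\times\mathcal X$. The same argument applies to $\widehat D_h^+$. Let $\mathcal E$ be the event that all these bounds hold.

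By Lemma 1(b) and (c), $\mathrm E\widehat D_h^+\le0$ for $0\le b\le b_*(x)-Ch$, and $\mathrm E\widehat D_h^+\ge2h$ for $b_*(x)+Ch\le b\le A$. Hence $|\beta_0-b_*|\lesssim h$ on $\mathcal E$.

The window defining $\beta$ therefore contains $b_*$ and lies well inside the strip. On this window, Taylor's theorem and the moment conditions bound the bias of $\widehat H_h^{(k)}$ by $Ch^{3-k}$. In particular, $\widehat D_h^{(0)}$ has the sign of $b-b_*$ whenever $|b-b_*|\ge Ch^3$. This proves the first claim. The other two follow, using $|D(\beta,x)|\lesssim h^3$ and $D'(b_*,x)=g/s'\ge c$. ∎

In Lemmas 3–7 we condition on a pilot in $\mathcal E$, and all blocks are disjoint from the pilot. In Lemmas 5–7, $\gamma$ is a function determined by the pilot, with $|\gamma|\lesssim1$.

**Lemma 3.** Expansion (2.3) holds uniformly in $x$, with bounded coefficients and the stated restriction on orders. Moreover, $\gamma_{g,1}=0$, $\gamma_{D,1}=\gamma_*$, and the cubic terms and $R(\tau(x),x)$ are $O(h^6)$.

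**Proof.** Fix $x$. Write $g_k,D_k$ for the true $k$-th derivatives at $\beta$, and put $t:=b_*-\beta=O(h^3)$. From $0=D_0+D_1t+D_2t^2/2+O(h^9)$ we get
$$t=\tilde t+O(h^9),\qquad\tilde t:=-\frac{D_0}{D_1}-\frac{D_0^2D_2}{2D_1^3},$$
and also $t=\tau+O(h^5)$. Since $R(0)=R'(0)=0$ and $|R''|\lesssim1$, it follows that $R(\tau)=O(h^6)$ and $R(t)=R(\tau)+O(h^8)$.

Substitute $D'(b_*)=D_1+D_2t+R(t)$ and the Taylor expansion of $g(b_*)$ into (2.2). This gives
$$p(x)f(v|x)=\frac{(g_0+g_1\tilde t+\widehat y_{g,2}\tilde t^2/2)^2}{D_1+D_2\tilde t}+\gamma_*R(\tau)+O(h^7).$$

The fraction depends on $D_2$ only through the product $D_0D_2$, and $D_0=a_{D,0}$. It is therefore a rational function, determined by the pilot, of the five variables
$$a_{g,0},\quad a_{g,1},\quad a_{D,0},\quad a_{D,1},\quad a_{D,0}a_{D,2}.$$
Its denominators are bounded away from zero near the origin, and each variable is $O(h^2)$. Its third-order Taylor polynomial at the origin thus has error $O(h^8)$.

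Each of the five variables is a monomial in the $a_\iota$ whose total order is at most its degree, and products inherit this property. Such a monomial of degree $q$ is $O(h^{2q})$. Discarding those with $q\ge4$ defines the coefficients in (2.3). When $a_{D,0}=0$ the fraction equals $g_0^2/D_1$, which gives $\gamma_{g,1}$ and $\gamma_{D,1}$. ∎

For $j\ge0$ and $\iota=(H,k)$, let $\lambda_j:=2^{-j}h$ and
$$\widehat a_{\iota,j}(x):=\widehat H^{(k)}_{\lambda_j}(\beta(x),x)-\widehat y_\iota(x),\qquad\widehat a_{\iota,-1}:=0,\qquad\widehat\Delta_{\iota,j}:=\widehat a_{\iota,j}-\widehat a_{\iota,j-1}.$$
Denote their expectations by $a_{\iota,j}$ and $\Delta_{\iota,j}$.

**Lemma 4.** Let $\iota$ have order $k$, let $j\ge0$ and $0<w\le h$, and let $\gamma$ be any bounded nonrandom weight.

(a) $|a_{\iota,j}-a_\iota|+|a_{\iota,j-1}-a_\iota|\lesssim\lambda_j^{3-k}$, and
$$\operatorname{Var}\widehat a_{\iota,j}(x)\lesssim\frac{\lambda_j^{-2k-d-1}}{|\mathcal B|},\qquad\operatorname{Var}\int\gamma\,\widehat a_{\iota,j}\lesssim\frac{\|\gamma\|_2^2\,\lambda_j^{-2k-1}}{|\mathcal B|}.$$

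(b) $\mathrm E\widehat I_{\iota,w}[\gamma]=\int\gamma a_\iota^w$ for a function $a_\iota^w$ with $|a_\iota^w-a_\iota|\lesssim w^{3-k}$, and
$$\operatorname{Var}\widehat I_{\iota,w}[\gamma]\lesssim\|\gamma\|_2^2\,w^{-2k-1}/|\mathcal B|.$$
For $k\le1$ and the kernel $K_0$, the same holds with $|a_\iota^w-a_\iota|\lesssim w^2$.

**Proof.** The bias bounds follow from $k$ integrations by parts and Taylor's theorem on the strip, together with Lemma 2 for level $-1$. The variance bounds follow from (B.1).

Only the second variance bound in (a) needs comment. By Minkowski's inequality, its test function satisfies
$$\|\psi(\cdot,x')\|_2\lesssim\lambda_j^{-k-1/2}\,\lambda_j^{-d}\int_{|x-x'|_\infty\le\lambda_j}|\gamma(x)|\,dx.$$
Young's convolution inequality then gives $\|\psi\|_2\lesssim\lambda_j^{-k-1/2}\|\gamma\|_2$. ∎

**Lemma 5.** Let $\rho:=(h^{14-d}/n^2)^{1/7}$ if $d\le14$, and $\rho:=n^{-8/(d+14)}$ if $d\ge15$. If the orders of $\iota$ and $\iota'$ sum to at most two, then $\int\gamma a_\iota a_{\iota'}$ has an estimator with RMSE $O(\rho\log n)$.

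**Proof.** In both cases $\rho\le h^4$ and
$$\lambda^{14-d}\le\rho^7n^2\qquad\text{for }\rho^{1/4}\le\lambda\le h.\tag{B.2}$$
Let $J\lesssim\log n$ be the largest integer with $\lambda_J^4\ge\rho$. Put $e_{\iota,j}:=a_\iota-a_{\iota,j}$. Telescoping gives
$$a_\iota a_{\iota'}=\sum_{j=0}^J\big(\Delta_{\iota,j}\,e_{\iota',j-1}+\Delta_{\iota',j}\,e_{\iota,j}\big)+e_{\iota,J}\,e_{\iota',J}.$$
The last product is $O(\lambda_J^4)=O(\rho)$, and we omit it.

Up to exchanging the indices, each remaining integral has the form $\int\gamma\Delta_{\iota,j}e_{\iota',j'}$ with $j'\in\{j-1,j\}$. Let $k,k'$ be the two orders, $\lambda:=\lambda_j$ and $w:=\rho/\lambda^3\le\lambda$. Estimate this integral by
$$\widehat I_{\iota',w}\big[\gamma\widehat\Delta_{\iota,j}\big]-\int\gamma\,\widehat\Delta_{\iota,j}\,\widehat a_{\iota',j'}.$$
Here $\widehat\Delta_{\iota,j}$ uses one block of size $\lfloor n/2\rfloor$, while $\widehat I$ and $\widehat a_{\iota',j'}$ use a second, disjoint block of that size.

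Given the first block, the mean is $\int\gamma\widehat\Delta_{\iota,j}(a_{\iota'}^w-a_{\iota',j'})$. The bias is therefore of order
$$\lambda^{3-k}w^{3-k'}\le\lambda^3w=\rho.$$
By Lemma 4(a), the variance of this conditional mean is of order $\lambda^{6-2k'}\lambda^{-2k-1}/n\le w^{-5}\lambda^6/n$. The expected conditional variance is of order
$$\frac{w^{-2k'-1}}n\,\mathrm E\|\widehat\Delta_{\iota,j}\|_2^2\lesssim\frac{w^{-2k'-1}\lambda^{-2k}}n\Big(\lambda^6+\frac1{n\lambda^{d+1}}\Big).$$

Since $w^{-2k'-1}\lambda^{-2k}\le w^{-5}=\rho^{-5}\lambda^{15}$, (B.2) bounds the total variance by a multiple of
$$\frac{\lambda^{14-d}}{\rho^5n^2}\big(1+n\lambda^{d+7}\big)\le\rho^2\big(1+2^{-j(d+7)}\log n\big).$$
Summing the RMSEs over $j\le J$ proves the lemma. ∎

**Lemma 6.** If the orders of $\iota,\iota',\iota''$ sum to at most three, then $\int\gamma a_\iota a_{\iota'}a_{\iota''}$ has an estimator with RMSE $O(h^6/\log^2n)$.

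**Proof.** Choose $j$ with $2^j\asymp\log^2n$. Use $\int\gamma\,\widehat a_{\iota,j}\widehat a_{\iota',j}\widehat a_{\iota'',j}$, computing the factors from three disjoint blocks of size $\lfloor n/3\rfloor$.

A factor of order $k$ has size $O(h^{3-k})$ and bias $O(2^{-j}h^{3-k})$. The total bias is therefore $O(2^{-j}h^6)$.

The estimate of such a factor has second moment $O(h^{6-2k}\log^Cn)$. By the Efron–Stein inequality and Lemma 4(a), the variance of the estimator is
$$O(h^5n^{-1}\log^Cn)=O(h^{d+12}\log^Cn),$$
which is negligible. ∎

**Lemma 7.** If $d\ge15$, then $\int\gamma(x)R(\tau(x),x)\,dx$ has an estimator with RMSE $O(h^6/\log^2n)$.

**Proof.** Let $1\le m\le\log n$ be an integer, to be chosen at the end. No constant below depends on $m$.

*Step 1: polynomial approximation.* There are signed measures $\nu_0,\dots,\nu_m$ on $[-1,1]$, with total variations summing to at most $3^{m+1}$, such that every $\phi\in C^2[-1,1]$ satisfies
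$$\sup_{|y|\le1}\Big|\phi(y)-\sum_{q=0}^my^q\int\phi\,d\nu_q\Big|\lesssim\frac{\|\phi'\|_\infty+\|\phi''\|_\infty}{m^2}.\tag{B.3}$$

To see this, use Jackson's kernel. It is an even, nonnegative trigonometric polynomial of degree at most $m$, with integral one and second moment $O(m^{-2})$ on $[-\pi,\pi]$ (DeVore and Lorentz, 1993, Chapter 7). Convolving it with $\phi(\cos t)$ gives an approximation with the error in (B.3).

The approximation is a combination of the Chebyshev polynomials $T_0,\dots,T_m$ in $y=\cos t$. Each coefficient is the integral of $\phi$ against a fixed measure of total variation at most two. The absolute values of the monomial coefficients of $T_k$ sum to at most $3^k$, which gives the bound on the $\nu_q$.

*Step 2: truncating the powers of $\tau$.* Let $\iota=(D,0)$, $\varepsilon:=C_1h^3$ and
$$z_j(x):=-\frac{\Delta_{\iota,j}(x)}{\varepsilon\,\widehat y_{D,1}(x)}.$$
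By Lemmas 2 and 4, we can fix $C_1$ so that $|z_j|\le8^{-j}/3$. Then $\tau/\varepsilon=\sum_{j\ge0}z_j\in[-1,1]$. Define $Z_0:=1$ and, for $1\le q\le m$,
$$Z_q:=\sum_{(j_1+1)+\dots+(j_q+1)\le2m}z_{j_1}\cdots z_{j_q}.$$
This sum has $\binom{2m}q\le4^m$ terms.

The power series $z(\zeta):=\sum_jz_j\zeta^{j+1}$ has modulus at most one on the complex disc $|\zeta|\le2$. The number $Z_q$ is the sum of the Taylor coefficients of $z(\zeta)^q$ up to degree $2m$. Cauchy's estimate bounds the coefficient of degree $\ell$ by $2^{-\ell}$, so
$$|Z_q-(\tau/\varepsilon)^q|\le4^{-m}.\tag{B.4}$$

*Step 3: the estimator.* Take $m+1$ disjoint blocks of size $\lfloor n/(m+1)\rfloor$. Let $\widehat z_j^{(r)}$ be the estimate of $z_j$ obtained from $\widehat\Delta_{\iota,j}$ on block $r$. Define $\widehat Z_q$ by replacing the $r$-th factor of each product in $Z_q$ with $\widehat z^{(r)}_{j_r}$. Then $\widehat Z_q$ is unbiased.

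Since $nh^{d+7}=\log n\ge m$, Lemma 4(a) gives
$$\mathrm E\big[(\widehat z_j^{(r)})^2\big]\lesssim1+\frac m{nh^6\lambda_j^{d+1}}\lesssim2^{j(d+1)}.$$
Each second moment is thus at most $C^{j+1}$. By independence and the constraint on the $j_r$, every product has second moment at most $C^{2m}$. Enlarging $C$, we obtain $\mathrm E[\widehat Z_q(x)^2]\le C^m$.

Put $w:=\varepsilon/m^2$ and
$$\Lambda(b,t):=K_{w,1}(b-t)-K_{w,1}(b)-tK_{w,2}(b).$$
The estimator is $\widehat D[\psi]$, computed on block $m+1$, where
$$\psi(b,x):=\gamma(x)\sum_{q=0}^m\widehat Z_q(x)\int\Lambda(b-\beta(x),\varepsilon y)\,d\nu_q(y).$$

*Step 4: bias.* Let $R_w(t,x):=\int\Lambda(b-\beta(x),t)D(b,x)\,db$. This is $R$ with $D$ replaced by its kernel smoothing in $b$. Hence $R_w(0,x)=R_w'(0,x)=0$ and, for $|t|\le\varepsilon$,
$$|R_w''|\lesssim1,\qquad|R_w-R|\lesssim w^2+\varepsilon w\lesssim\varepsilon^2/m^2.$$

Put $\alpha_q(x):=\int R_w(\varepsilon y,x)\,d\nu_q(y)$, so that $\sum_q|\alpha_q|\lesssim3^m\varepsilon^2$. Given the first $m$ blocks, the estimator has mean
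$$M:=\int\gamma\sum_q\alpha_q\widehat Z_q\,dx.$$
Apply (B.3) to $\phi(y)=R_w(\varepsilon y,x)$ and use (B.4). The bias is then of order
$$\varepsilon^2/m^2+\varepsilon^2(3/4)^m\lesssim\varepsilon^2/m^2.$$

*Step 5: variance.* For $|t|\le\varepsilon$, we have $\|\Lambda(\cdot,t)\|_2^2\lesssim m^{10}\varepsilon^{-3}$. Thus $\mathrm E\|\psi\|_2^2\le C^mh^{-9}$. By (B.1), the expected conditional variance given the first $m$ blocks is at most
$$C^mh^{-9}/n\le C^mh^{d-2}.$$

To bound $\operatorname{Var}M$, fix all blocks except block $r\le m$. Then $M$ is a constant plus $\sum_{j<2m}\int\gamma_{r,j}\widehat z_j^{(r)}$. The weights $\gamma_{r,j}$ depend only on the other blocks, and the argument of Step 3 gives $\mathrm E\|\gamma_{r,j}\|_2^2\le C^m\varepsilon^4$. Since $\lambda_j\ge4^{-m}h$ for $j<2m$, Lemma 4(a) and the Efron–Stein inequality yield
$$\operatorname{Var}M\le C^m\varepsilon^2/(nh)\lesssim C^mh^{d+12}.$$

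As $d\ge15$, the total variance is at most $C_2^mh^{13}$ for some constant $C_2$. Choose $m=\lfloor c_0\log n\rfloor$, with $c_0\in(0,1)$ so small that $C_2^m\le h^{-1/2}$. The standard deviation is then at most $h^{25/4}$, and the bias is $O(h^6/\log^2n)$. ∎

**Lemma 8.** There is $\eta_0>0$ with the following property. Let $\Gamma$ be smooth on $[0,1]\times\mathcal X$ and vanish for $t$ near $0$ and $1$. Suppose that $\Gamma$, $\Gamma'$ and their partial derivatives up to order three are bounded by $\eta_0$.

Then $\mathcal P$ contains a model with $p=1$ and conditional supports $[0,1]$ in which the rescaled bid $NB_{il}/(N-1)$ has conditional CDF $t+\Gamma(t,x)$. In this model, $|s'-(N-1)/N|\lesssim\sup|\Gamma''|$ and
$$f(v|x)=(1+\Gamma')\Big(1-\frac{(t+\Gamma)\Gamma''}{N(1+\Gamma')^2}\Big)^{-1}\bigg|_{t=t_*},\tag{B.5}$$
where $t_*=t_*(x)$ is the unique solution of
$$\Xi(t,x):=t+\frac{\Gamma-t\Gamma'}{N(1+\Gamma')}=v.$$

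**Proof.** For the proposed bid distribution, $b+G/((N-1)g)$ equals $\Xi(t,x)$ at $b=(N-1)t/N$. Differentiation gives
$$\Xi'=1-\frac{(t+\Gamma)\Gamma''}{N(1+\Gamma')^2}.$$
For small $\eta_0$, $\Xi(\cdot,x)$ is an increasing bijection of $[0,1]$. Both it and its inverse are within $O(\eta_0)$ of the identity in $C^3$, jointly with $x$.

Define $F(\Xi(t,x)|x):=t+\Gamma(t,x)$. Then $F(u|x)$ is within $O(\eta_0)$ of $u$ in $C^3$, so Assumption 1 holds by the choice of $A$.

By construction, $s:=\frac{N-1}N\Xi^{-1}$ satisfies $(N-1)(u-s)f=Fs'$. Equivalently, $(sF^{N-1})'=u(F^{N-1})'$. Integrating from zero gives (2.1), so $s$ is the equilibrium strategy, and it generates the proposed bids. The remaining claims follow from $s'=(N-1)/(N\Xi')$ and $f=(1+\Gamma')/\Xi'$. ∎
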